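# THE LAST SILENT STEP: A SHORT PROOF OF THE APPROXIMATION GUARANTEE FOR PIECEWISE FEW-SPIKES NEURONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Converting an Artificial Neural Network (ANN) into a Spiking Neural Network (SNN) requires neurons that reproduce nonlinear activations in few time steps. The recently introduced Piecewise Few-Spikes (PWFS) neuron approximates any $\mathcal C^2$ function on a compact interval with uniform error $\mathcal O(M^{-2}+2^{-K})$ in $M+K$ steps. The existing proof shows by induction that a dyadic spike train is a binary expansion, and then transfers this result to each linear piece by a change of variables. We give a direct proof that needs neither stage. The output differs from the piecewise linear interpolant by exactly the local slope times the final voltage, and this voltage is bounded by inspecting a single time step, the last one without a spike. The only tools are a geometric sum and the mean value theorem.

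## 1 INTRODUCTION

Spiking Neural Networks compute with binary events, which makes them attractive for low-power hardware (Maass, 1997). A common way to build one is to start from a trained ANN and replace each activation function by a spiking neuron (Rueckauer et al., 2017; Stöckl & Maass, 2021). The basic theoretical question is how accurate this replacement can be within a given number of time steps.

Anonymous (2026) address this question with the PWFS neuron. It spends $M$ steps locating the input in a partition of the domain, and $K$ steps evaluating the corresponding linear piece. Their main result (Theorem 4.2, restated as Theorem C.4) bounds the uniform error by a constant times $M^{-2}+2^{-K}$. Most of the proof is devoted to showing that the last $K$ steps compute a binary expansion.

In this work, we show that the spike train need not be decoded. Each of these spikes changes the output and the voltage in the same fixed proportion, so only the final voltage matters. A silent step certifies that the voltage is below the current threshold. After the *last* silent step every step fires, so the rest of the run is known explicitly.

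**Contributions.**

- We prove the PWFS guarantee, with explicit constants, in one short argument. It uses no auxiliary lemma, binary expansion, inductive invariant or rescaled neuron.
- We cover both the existence statement and the version with prescribed knots. The latter needs a small correction to the original indexing, which we supply.

## 2 RELATED WORKS

The relevant literature concerns the neuron model on the one hand and our two proof devices on the other.

**Few-spikes conversion.** Stöckl & Maass (2021) introduced Few-Spikes (FS) neurons and observed, by appeal to binary rounding, that dyadic parameters approximate ReLU with exponentially small error. Chen et al. (2025) assign different input intervals to separately trained FS neurons. Wang et al. (2026) give expected-error bounds for trained FS and multi-basis neurons, and Yuan et al. (2026) bound the error of spiking operators built on a piecewise linear exponential. These works treat other models. The PWFS neuron and its guarantee are due to Anonymous (2026), whose proof is the only earlier one we know. We keep from it the comparison with the piecewise linear interpolant.

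**Residual voltages and greedy sums.** Neither of our devices is new in itself. Expressing the conversion error through the remaining voltage is standard for neurons that reset by subtraction (Rueckauer et al., 2017; Hao et al., 2023), and Gu et al. (2026) do so for halving thresholds. Anonymous (2026) also sum the resets, inside their induction. Looking at the last omitted term of a greedy sum is a classical way to prove the theorem of Kakeya (1914) on subsums of a series; see Nitecki (2011) for background on that subject. Our contribution is to combine the two into a direct proof for PWFS neurons. No result from these works is assumed.

## 3 ANALYSIS OF THE EXISTING PROOF

Both phases of a PWFS neuron are built from the following operation. Throughout, $H(u)=1$ for $u\ge0$ and $H(u)=0$ for $u<0$.

**Definition 3.1** (FS step)**.** *An **FS step** with threshold $\theta$ and reset $h$ takes a voltage $v$, emits $s=H(v-\theta)$, and leaves the voltage $v-hs$. The step **fires** if $s=1$ and is **silent** otherwise.*

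The argument of Anonymous (2026) has three stages.

1. Their Proposition C.1 treats a normalized neuron for ReLU. It maintains upper and lower bounds on every partial spike sum by induction, checking both bounds in the firing case and in the silent case.
2. Their Corollary C.2 rescales the voltage and the output to pass from that neuron to an arbitrary affine function.
3. Their Theorem C.4 applies the corollary on the selected subinterval and adds the interpolation error.

A quoted interpolation estimate (their Lemma A.1) shows that suitable knots exist.

The work lies in the first two stages, which control the approximation at every intermediate time. The theorem concerns only the final time. We replace those stages by two one-line computations on the PWFS neuron itself, equations (4) and (5) below.

## 4 THE PWFS NEURON MODEL AND ITS GUARANTEE

We recall the model of Anonymous (2026). Fix integers $M,K\ge1$ and an input $x\in[a,b]$.

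**Offline preparation.** Choose knots $a=x_1<\dots<x_{M+1}=b$ and values $y_1,\dots,y_{M+1}$. Let $\Delta:=\max_m(x_{m+1}-x_m)$. For a target $f$, let $f_M$ denote its piecewise linear interpolant at the knots.

**Inference Phase 1: Interval search ($M$ time steps).** Starting from the voltage $x$, the neuron performs FS steps with threshold and reset both equal to $x_M,x_{M-1},\dots,x_1$ in turn. Once a step has fired, the remaining thresholds of this phase are set to $+\infty$. Write $x_m$ for the knot at which the neuron fires, and $v_0=x-x_m$ for the voltage that remains.

**Inference Phase 2: Dyadic steps ($K$ time steps).** The spike at $x_m$ selects the width $E:=x_{m+1}-x_m$ and the rise $A:=y_{m+1}-y_m$. With $h_t:=E2^{-t}$ for $0\le t\le K$, the neuron runs

$$s_t=H(v_{t-1}-h_t),\qquad v_t=v_{t-1}-h_ts_t,\qquad t=1,\dots,K, \tag{1}$$

and returns

$$g(x):=y_m+\sum_{t=1}^K A2^{-t}s_t. \tag{2}$$

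**Definition 4.1** (PWFS neuron)**.** *The **PWFS neuron** with the given knots and values is the function $g:[a,b]\to\mathbb R$ defined by these two phases.*

**Theorem 4.2** (PWFS approximation guarantee)**.** *Let $f\in\mathcal C^2([a,b])$ and $M,K\ge1$. For any knots, the PWFS neuron $g$ with values $y_m=f(x_m)$ is computed in $M+K$ steps and satisfies*

$$\|g-f\|_\infty\;\le\;\|f-f_M\|_\infty+\|f'\|_\infty\Delta\,2^{-K}\;\le\;\|f''\|_\infty\Delta^2+\|f'\|_\infty\Delta\,2^{-K}. \tag{3}$$

*In particular, $\|g-f\|_\infty\le C'(M^{-2}+2^{-K})$ holds*

*(i) for any knots with $\|f-f_M\|_\infty\le CM^{-2}$, with $C'=\max\{C,\ (b-a)\|f'\|_\infty\}$;*

*(ii) for equidistant knots, with $C'=\max\{(b-a)^2\|f''\|_\infty,\ (b-a)\|f'\|_\infty\}$.*

The proof is in Appendix B. We add three comments.

First, part (ii) is the full conclusion of the original Theorem 4.2. It gives a neuron with $M+K$ steps and a constant depending only on $b-a$, $\|f'\|_\infty$ and $\|f''\|_\infty$, without assuming that good knots are given.

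Second, part (i) is the version for prescribed knots, the original Theorem C.4. The original statements list one more knot $x_0<x_1$, a case we treat in Appendix A.

Third, the factor $\Delta$ in the last term of (3) also occurs inside the original proof, though not in its statement. Retaining it shows that $K=\lceil\log_2(M+1)\rceil$ dyadic steps suffice for an error of $\mathcal O(M^{-2})$ on equidistant knots.

## 5 CONCLUSION

The PWFS guarantee follows from two facts about the final voltage. Multiplied by the local slope, it equals the difference between the interpolant and the output. It also lies between zero and the final threshold, as the last spike and the last silent step show.

**Limitations and Future Work.** The original proof is already elementary. Our gain is the removal of its two auxiliary results, and we claim no new neuron model or convergence rate. Like the original, our analysis concerns a single neuron in exact arithmetic. Rounded parameters and the propagation of errors through a network are not addressed.

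## AI USE STATEMENT

This paper, including its proof, was written by an AI system.

## A BOUNDARY CASES

This appendix reconciles two ways of indexing the knots. The proof in Appendix B does not depend on it.

Anonymous (2026) take $x_1=a$ in their Lemma A.1 and, implicitly, in the proof of their Theorem C.4. We follow that convention. Their theorem statements instead list $a=x_0<x_1<\dots<x_{M+1}=b$. This does not affect the existence claim, which Theorem 4.2(ii) establishes unconditionally.

For prescribed knots the difference matters. On $[x_0,x_1)$, Phase 1 never fires and the original algorithm returns a constant (see their Appendix A.3). Take $f(x)=x$ and $x_1=(a+b)/2$. Then $f_M=f$, yet the uniform error is at least $(b-a)/4$ for all $M$ and $K$.

To accommodate the extra knot, let a completely silent Phase 1 select $m=0$. Measure the input and the knots from $a$, so that the untouched voltage is already $v_0=x-x_0$. The neuron still takes $M+K$ steps. With $m=0$ allowed, also in the definition of $\Delta$, the proof below gives (3) and part (i) for these knots as well.

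## B THEORETICAL GUARANTEE FOR PWFS NEURONS

*Proof of Theorem 4.2.* The two phases take $M+K$ steps by definition. Fix $x\in[a,b]$. Phase 1 scans the knots downwards, so it selects the largest $m\le M$ with $x_m\le x$. Hence $x\in[x_m,x_{m+1}]$, that is, $0\le v_0\le E=h_0$. By the mean value theorem, the slope $A/E$ of $f_M$ on this interval equals $f'(\xi)$ for some $\xi$ in the interval.

**Step 1: The output depends only on the final voltage.** Each weight in (2) is $A2^{-t}=f'(\xi)h_t$, and the resets $h_ts_t$ in (1) add up to $v_0-v_K$. Therefore

$$g(x)=f(x_m)+f'(\xi)(v_0-v_K)=f_M(x)-f'(\xi)\,v_K. \tag{4}$$

**Step 2: The final voltage is small.** We have $v_K\ge0$, because $v_K$ is either $v_0$ or the voltage left by the last spike, and a spike subtracts $h_t$ only from a voltage of at least $h_t$.

Let $j$ be the last silent step of Phase 2, with $j=0$ if there is none. Then $v_j\le h_j$. All later steps fire, so

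$$v_K=v_j-(h_{j+1}+\dots+h_K)=v_j-(h_j-h_K)\le h_K\le\Delta\,2^{-K}. \tag{5}$$

By (4), $|g(x)-f_M(x)|\le\|f'\|_\infty\Delta\,2^{-K}$. This proves the first inequality in (3), and part (i) follows from $\Delta\le b-a$.

**Step 3: Suitable knots exist.** The mean value theorem also gives $f(x)=f(x_m)+f'(\eta)v_0$ for some $\eta\in[x_m,x]$. Thus

$$|f(x)-f_M(x)|=|f'(\eta)-f'(\xi)|\,v_0\le\|f''\|_\infty\Delta^2.$$

This proves the second inequality in (3), and $\Delta=(b-a)/M$ gives part (ii). □
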